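# How Much Do Training Losses Help to Balance Tasks? The Exponent 3/8 for Smooth Convex Tasks with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task method can decide which task needs attention from the training losses or from their gradients. The Balanced Multi-Task Learning (BMTL) framework of Liang and Zhang rests on the intuition that gradients are not enough. We quantify this intuition for $m$ nonnegative, convex, 1-smooth losses that vanish at a common point of the unit ball, in unrestricted dimension. With a polynomial transformation and acceleration, BMTL makes every loss at most $\epsilon$ in $O(\sqrt{\ln m/\epsilon})$ steps. When each step returns all $m$ gradients but no losses, we show that the optimal number of steps for randomized methods is
$$\min\{m^{3/8}\epsilon^{-1/2},\ \epsilon^{-1}\},$$
up to factors polylogarithmic in $m/\epsilon$. The lower bound holds even for methods that observe how every loss changes. The upper bound comes from a new method that finds hard tasks by perturbing the task weights at random.

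## 1 Introduction

Multi-task learning trains one model on several related tasks. Since some tasks are learned more slowly than others, many methods adjust the attention paid to each task during training. Some base this decision on the losses, and others use only the gradients.

Liang and Zhang (2020, Section 3.1) argue that an update should depend on the losses as well as the gradients. Their BMTL framework therefore minimizes $\sum_i h(L_i)$ for an increasing convex transformation $h$. They prove that $h$ preserves convexity and they give generalization bounds, but the benefit of the losses is left as an intuition. In principle, a sufficiently clever rule might recover the same benefit from gradients.

In this paper, we determine how far such a rule can go. We study smooth convex tasks with a common zero, so that the tasks agree on the solution and only speed is at stake. The table shows the number of steps needed to make the largest of $m$ losses at most $\epsilon$, for $\epsilon\le m^{-3/4}$.

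| Method | Information used | Steps |
|---|---|---|
| Accelerated direct sum (known) | gradients | $O(m^{1/2}\epsilon^{-1/2})$ |
| Accelerated BMTL (Theorem 1) | gradients and losses | $O(\epsilon^{-1/2}\sqrt{\ln m})$ |
| Random probing (Theorem 2) | gradients | $O(m^{3/8}\epsilon^{-1/2}\ln^3(m/\epsilon))$ |
| Any randomized method (Theorem 3) | gradients and changes of losses | $\Omega(m^{3/8}\epsilon^{-1/2}/\ln^4 m)$ |

The last two rows are our main results. The losses cannot be removed from BMTL without a polynomial slowdown, and the exponent of the unavoidable slowdown is $3/8$.

## 2 Preliminaries

There are $m\ge4$ tasks, and $L_i(\Theta)$ denotes the training loss of the $i$th task. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz in the Euclidean norm. An *instance* consists of convex 1-smooth functions $L_1,\dots,L_m:\mathbb R^d\to[0,\infty)$ such that
$$L_1(\Theta^*)=\dots=L_m(\Theta^*)=0\quad\text{for some }\Theta^*\text{ with }\|\Theta^*\|\le1.$$
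The dimension is arbitrary, gradients are exact, and there is no regularizer. A method adaptively queries at most $N$ points and outputs a point $\hat\Theta$. Only queries are counted.

**Definition 1.** A method is *gradient-only* if a query $\Theta$ returns $\nabla L_i(\Theta)$ for all $i$. It is *level-blind* if the query returns $\nabla L_i(\Theta)$ and $L_i(\Theta)-L_i(0)$ for all $i$. Both kinds may be randomized and may query anywhere.

We use three standard facts. The methods in the last two need only gradients.

- **(F1)** If $g$ is 1-smooth, then $\|\nabla g\|^2\le2(g-\inf g)$.
- **(F2)** Let $g$ be convex and $\beta$-smooth, with a minimizer in the unit ball. Then $k$ accelerated projected gradient steps from the origin give a point of the ball with error at most $2\beta/(k+1)^2$ (Beck and Teboulle, 2009).
- **(F3)** Let $g$ be $\mu$-strongly convex and $\beta$-smooth, with minimizer $\hat x$. Then $k$ accelerated steps give $\|x_k-\hat x\|^2\le(1+\beta/\mu)e^{-k\sqrt{\mu/\beta}}\|x_0-\hat x\|^2$ (Nesterov, 2004).

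We now review existing approaches according to what they observe.

### 2.1 The Direct Sum Approach

Applying (F2) to the average loss gives $\max_iL_i\le2m/(N+1)^2$. For small $\epsilon$, this is the best earlier guarantee we know for a level-blind method. Empirically, plain weighted sums are hard to beat (Kurin et al., 2022; Xin et al., 2022).

### 2.2 The Multi-Objective Optimization Approach

MGDA (Désidéri, 2012; Sener and Koltun, 2018), PCGrad (Yu et al., 2020) and CAGrad (Liu et al., 2021) combine the task gradients. Their basic forms are gradient-only, as is random loss weighting (Lin et al., 2022). Sampaio (2025) proves lower bounds for Pareto stationarity by lifting hard single-objective problems. Those bounds do not grow with $m$.

### 2.3 The Maximum Approach

Carmon et al. (2021) bound the complexity of minimizing the largest loss when a query returns the value and gradient of one task. Closest to our setting, Efroni et al. (2025) study objectives with a common minimizer. For convex objectives of this kind, Kretzu et al. (2025) give methods that use the optimal values, along with a lower bound for equal weighting. Our lower bound covers all level-blind methods.

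### 2.4 The Excess Risk Approach

When the optimal values are unknown, the natural goal is to minimize the largest excess loss (Agarwal and Zhang, 2022). Zhang et al. (2024) do so by also training a separate model for every task. We keep their plan of finding a reference point for each task, but we obtain the reference points without $m$ separate runs.

## 3 Balancing Tasks with and without Losses

This section first analyzes BMTL, then presents the new method, and finally shows that the method is nearly optimal. Proofs are deferred to the appendix.

### 3.1 Analysis on the BMTL Framework

BMTL requires $h$ and $h'$ to be nonnegative and increasing, and its authors suggest polynomials as candidates. The following consequence of standard tools serves as our benchmark.

**Theorem 1.** *Let $h(z)=z^p$ with $p=\lceil\ln m\rceil$. On every instance, $N$ steps of (F2) applied to $H=(\sum_ih(L_i))^{1/p}$ give*
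$$\max_iL_i(\hat\Theta)\le\frac{4ep}{(N+1)^2}.$$

The gradient of $H$ is a multiple of the BMTL gradient $\sum_ih'(L_i)\nabla L_i$, so the outer root only rescales the steps.

### 3.2 The Random Probing Method

Suppose that the average loss is already small. A few tasks may still have large losses while their gradients look like all the others. To find them, we raise the weights of randomly chosen tasks and observe which losses respond.

Responses can be measured with gradients. For two points $z,x$ and an accuracy $\eta$, Lemma 1 in the appendix uses logarithmically many queries to compute numbers $E_i(z,x)$ such that, for all $i$,
$$0\le E_i(z,x)\le L_i(x),\qquad L_i(x)-L_i(z)\le\tfrac43E_i(z,x)+\eta.\tag{1}$$

Let $\tau=\epsilon/7$. The method maintains a set $A$, initially containing all tasks, and runs stages until $A$ is empty. Each stage computes a point $z_0$ in the unit ball and *keeps* some tasks in $A$. Every other task $i\in A$ is *released* with reference point $\bar z_i=z_0$. Write $a=|A|$.

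**Large stage ($a>\tau^{-4/3}$).** Use (F2) to find $z_0$ with average loss over $A$ at most $\tau^2/16$. Keep the tasks with $\|\nabla L_i(z_0)\|>\tau/2$.

**Probing stage ($a\le\tau^{-4/3}$).** With $c=10^{-5}$, set
$$q=a^{-1/2},\quad t=\Big\lceil\frac{8\ln(40m)}q\Big\rceil,\quad\mu=\tau a^{1/4},\quad\xi=ca^{-3/4},\quad\delta=\xi\tau,\quad\theta=96\delta.$$

1. Use (F2) to find $z_0$ with average loss over $A$ at most $\delta$.
2. Draw independent Bernoulli$(q)$ coins $b_{s,i}$ for $1\le s\le t$ and $i\in A$. Abort if $\sum_sb_{s,i}>2qt$ for some $i$. Let $w_{s,i}=q^2+qb_{s,i}$ and $F_s=\sum_{i\in A}w_{s,i}L_i$.
3. For $s=1,\dots,t$, apply (F3) to $F_s+\frac\mu2\|\cdot-z_{s-1}\|^2$, starting at $z_{s-1}$, to obtain $x_s$ and $z_s$ with
$$z_s=z_{s-1}-\nabla F_s(x_s)/\mu,\qquad\|x_s-z_s\|\le\xi\|x_s-z_{s-1}\|.\tag{2}$$
4. Say that task $i$ *responds at* $x$ if $E_i(z_0,x)+E_i(x,z_0)>\theta$, using $\eta=\theta/2$. Keep task $i$ if
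$$\sum_{s=1}^tw_{s,i}\,\mathbf 1\{i\text{ responds at }x_s\}\ge\frac t{8a}.\tag{3}$$

**Final stage.** Let $\alpha=\sqrt\tau$, $\eta=\tau/3$ and $x_0=v_0=0$. For $k=1,\dots,\lceil2\ln(1/\tau)/\alpha\rceil$, put $y_k=(1-\alpha)x_{k-1}+\alpha v_{k-1}$. Let $v_k$ be the projection of $v_{k-1}$ onto
$$\{v:\ E_i(\bar z_i,y_k)+\langle\nabla L_i(y_k),v-y_k\rangle\le0\ \text{ for all }i\},\tag{4}$$
and put $x_k=(1-\alpha)x_{k-1}+\alpha v_k$. Output the last $x_k$.

**Theorem 2.** *Let $0<\epsilon<1$. Random probing is gradient-only. On every instance it makes*
$$O\big(\min\{m^{3/8}\epsilon^{-1/2},\epsilon^{-1}\}\,\ln^3(m/\epsilon)\big)$$
*queries, and with probability at least $9/10$ it returns $\hat\Theta$ with $\max_iL_i(\hat\Theta)\le\epsilon$.*

### 3.3 Relation to Existing Studies

Update (2) is the hybrid proximal step of Solodov and Svaiter (1999), and the final stage is a variant of accelerated level methods (Lan, 2015). To compare steps with and without one task, we use a stability argument in the style of Bousquet and Elisseeff (2002). Lin et al. (2022) use random task weights for training. Here they serve as a test: with high probability, a task that seldom responds has a small loss, even though that loss is never observed.

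### 3.4 Lower Bound

The next theorem shows that no level-blind method improves on random probing by more than logarithmic factors.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $m\ge4$, $N\ge1$ and randomized level-blind method with $N$ queries, there is an instance of sufficiently large dimension on which, with probability at least $2/3$,*
$$\max_iL_i(\hat\Theta)\ge\frac{c_0}{\ln^4m}\min\Big\{\frac{m^{3/4}}{N^2},\frac1N\Big\}.$$

The instance hides one hard task among $m-1$ decoys. To recognize a decoy, a method must uncover a chain of hidden directions belonging to it. Such chains are classical (Nemirovski and Yudin, 1983), and both their smoothing and their random rotation are known techniques (Guzmán and Nemirovski, 2015; Woodworth and Srebro, 2016).

The difficulty is that one query to a smooth function can advance all $m$ chains together. We prevent this with a hierarchy of group terms. If a query would advance too many chains of one layer, the next layer dominates and hides them.

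**Remark 1.** For $h(z)=\exp\{z/T\}$, the quantity $T\ln\big(\frac1m\sum_ih(L_i)\big)$ lies between $\max_iL_i-T\ln m$ and $\max_iL_i$. So when $T\le\epsilon/\ln m$, Theorems 2 and 3 also give, up to logarithms, the level-blind complexity of reducing this form of the BMTL objective to $\epsilon$.

**Remark 2.** Suppose that the losses share a minimizer in the unit ball but have unknown real minimum values, and that we want every excess loss to be at most $\epsilon$. Theorem 2 applies unchanged. Theorem 3 now applies even to methods that observe the losses, because such a method can be run on $L_i-L_i(0)$. No choice of $h$ avoids the exponent $3/8$ in that setting.

## 4 Conclusion

For smooth convex tasks with a common zero in high dimension, we have determined up to logarithms the cost of balancing tasks without their losses. For $\epsilon\le m^{-3/4}$, the losses used by BMTL save a factor of about $m^{3/8}$ over the best gradient-only method. These are worst-case query bounds with large constants, and we have not tested random probing empirically. The exact logarithmic factors remain to be found.

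## Appendix

### Lemma 1 and Its Proof

**Lemma 1.** *If $z$ and $x$ are within distance 3 of $\Theta^*$, then $O(\ln(2+1/\eta))$ gradient queries give numbers satisfying (1) for all tasks.*

**Proof.** Let $\varphi(r)=L_i(z+r(x-z))$ and $r_k=1-(3/4)^k$. Take the least $n\ge1$ with $18(3/4)^n\le\eta$, and define
$$E_i(z,x)=\sum_{k=0}^n(r_{k+1}-r_k)\,\varphi'(r_k)_+.$$
The query points do not depend on $i$. Since $\varphi'$ is nondecreasing,
$$0\le E_i(z,x)\le\int_0^1\varphi'(r)_+\,dr=\varphi(1)-\min_{[0,1]}\varphi\le L_i(x).$$
We also have $\varphi'(1)\le3\cdot6$, so
$$L_i(x)-L_i(z)\le\sum_{k=1}^n(r_k-r_{k-1})\varphi'(r_k)_++18(3/4)^n\le\tfrac43E_i(z,x)+\eta.\qquad\square$$

### Proof for Theorem 1

**Proof.** The function $H$ is convex. Fix $\Theta$ and $\Delta$. Let $r_i=\sqrt{L_i(\Theta)}$ and $b_i=\langle\nabla L_i(\Theta),\Delta\rangle/(2r_i)$, with $b_i=0$ if $r_i=0$. By (F1), $b_i^2\le\|\Delta\|^2/2$. By smoothness, $L_i(\Theta+\Delta)\le(r_i+b_i)^2+\|\Delta\|^2/2$.

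The function $\psi=\|\cdot\|_{2p}^2$ satisfies $\psi(r+b)\le\psi(r)+\langle\nabla\psi(r),b\rangle+(2p-1)\psi(b)$ (Beck, 2017, Chapter 5). Hence
$$H(\Theta+\Delta)\le\psi(r+b)+\tfrac12m^{1/p}\|\Delta\|^2\le H(\Theta)+\langle\nabla\psi(r),b\rangle+pm^{1/p}\|\Delta\|^2.$$
The inner product is linear in $\Delta$ and $m^{1/p}\le e$, so $H$ is $2ep$-smooth. Now apply (F2), using $H(\Theta^*)=0$ and $\max_iL_i\le H$. $\square$

### Proof for Theorem 2

**Proof.** We show that each completed stage keeps at most half of $A$, and that with high probability every released task has $L_i(\bar z_i)\le\tau$.

**Step 1: large stages.** By (F1), a kept task has $L_i(z_0)>\tau^2/8$, so at most $a/2$ tasks are kept. By convexity, a released task has $L_i(z_0)\le\|\nabla L_i(z_0)\|\,\|z_0-\Theta^*\|\le\tau$.

**Step 2: the probing trajectory.** For every $u$ and all values of the coins, convexity and (2) give
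$$\begin{aligned}F_s(x_s)-F_s(u)&\le\mu\langle z_{s-1}-z_s,x_s-u\rangle\\&=\tfrac\mu2\big(\|z_{s-1}-u\|^2-\|z_s-u\|^2+\|x_s-z_s\|^2-\|x_s-z_{s-1}\|^2\big)\\&\le\tfrac\mu2\big(\|z_{s-1}-u\|^2-\|z_s-u\|^2\big).\end{aligned}\tag{5}$$
Taking $u=\Theta^*$ shows that
$$\Psi_s:=\tfrac\mu2\big(\|z_{s-1}-\Theta^*\|^2-\|z_s-\Theta^*\|^2\big)\ge F_s(x_s)\ge0.\tag{6}$$
Thus $\|z_s-\Theta^*\|\le2$ for all $s$. By (2), $\|x_s-z_{s-1}\|\le4/(1-\xi)\le8$ and $\|x_s-z_s\|\le8\xi$. In particular, Lemma 1 applies to $z_0$ and $x_s$.

Suppose that the stage does not abort. Then $\sum_sw_{s,i}\le3t/a$ for each $i$. Summing (5) with $u=z_0$ yields
$$\sum_sF_s(x_s)+\tfrac\mu2\|z_t-z_0\|^2\le\sum_sF_s(z_0)\le3t\delta.\tag{7}$$
Since $\delta\mu=cq\tau^2$ and $qt\ge1$, telescoping (6) gives
$$\sum_s\Psi_s\le2\mu\|z_t-z_0\|\le5\sqrt{t\delta\mu}\le5\sqrt c\,tq\tau.$$
It follows that
$$\#\{s:\Psi_s\ge q\tau/4\}\le20\sqrt c\,t\le t/8.\tag{8}$$

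**Step 3: at most half of the tasks are kept.** If $i$ responds at $x_s$, then $L_i(x_s)+L_i(z_0)>\theta$ by (1). By (7), the left sides of (3) sum to at most $6t\delta/\theta=t/16$. So at most $a/2$ tasks satisfy (3).

**Step 4: a hard task that does not respond forces progress.** Fix $i\in A$ with $L_i(z_0)>\tau$. Then $a\delta>\tau$, which implies $q\le1/8$.

Fix a step $s$, the past, and the coins of the other tasks at that step. Superscripts $+$ and $-$ denote the outcomes of the step when $b_{s,i}=1$ and $b_{s,i}=0$. We claim that
$$\text{if }i\text{ responds at neither }x^+\text{ nor }x^-,\text{ then }\Psi^-\ge q\tau/4.\tag{9}$$
Under this hypothesis, (1) gives $|L_i(x^\pm)-L_i(z_0)|\le2\theta\le\tau/2$. Hence (6) gives $\Psi^+\ge qL_i(x^+)\ge q\tau/2$.

We have $F^+=F^-+qL_i$. Let $\Delta=\|z^+-z^-\|$. Adding the gradient inequalities for $F^+$ at $x^+$ and for $F^-$ at $x^-$, we obtain
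$$4q\theta\ge q\big(L_i(x^-)-L_i(x^+)\big)\ge\mu\langle z^+-z^-,x^+-x^-\rangle\ge\mu\Delta(\Delta-16\xi).$$
So $\Delta\le16\xi+2\sqrt{q\theta/\mu}$. Both $z^+$ and $z^-$ are within distance 2 of $\Theta^*$, and therefore
$$\Psi^+-\Psi^-\le2\mu\Delta\le(32c+4\sqrt{96c})\,q\tau\le q\tau/4.$$
This proves (9).

**Step 5: a hard task is rarely released.** Call step $s$ *armed* if $i$ responds at $x^+$. Let $Y$ count the armed steps, and let $X$ count those with $b_{s,i}=1$. We define both by running the stage without its abort rule. Whether step $s$ is armed is determined by the past and by the other tasks' coins at that step. Conditioning step by step gives
$$\mathbb E\exp\{(1-e^{-1})qY-X\}\le1.\tag{10}$$

Suppose that the stage does not abort and releases $i$. Since (3) fails, $i$ responds in fewer than $t/8$ steps, and $X<qt/8$. At most $2qt\le t/4$ steps have $b_{s,i}=1$. By (8), there remain at least $t/2$ steps in which $b_{s,i}=0$, task $i$ does not respond, and $\Psi_s<q\tau/4$. By (9), all of these are armed, so $Y\ge t/2$. By (10) and Markov's inequality, this event has probability at most $e^{-qt/8}$.

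By the Chernoff bound, any given task causes an abort with probability at most $e^{-qt/3}$. Given the earlier stages, a stage thus aborts or releases a hard task with probability at most $2ae^{-qt/8}\le a/(20m)$. The values of $a$ sum to at most $2m$. So with probability at least $9/10$, no stage aborts and $L_i(\bar z_i)\le\tau$ for all $i$. We assume this in the next step.

**Step 6: the final stage.** By (1) and convexity, the set (4) contains $\Theta^*$. Inductively, all iterates are within distance 1 of $\Theta^*$, and $d_k=\|v_k-v_{k-1}\|$ satisfies $\sum_kd_k^2\le1$. By (1), $E_i(\bar z_i,y_k)\ge\frac34L_i(y_k)-\tau$. Smoothness, convexity and (4) now give
$$\begin{aligned}L_i(x_k)&\le L_i(y_k)+\langle\nabla L_i(y_k),x_k-y_k\rangle+\tfrac12\alpha^2d_k^2\\&\le(1-\alpha)L_i(x_{k-1})+\alpha\big(\tfrac14L_i(y_k)+\tau\big)+\tfrac12\alpha^2d_k^2.\end{aligned}$$
Smoothness and (F1) also give $L_i(y_k)\le2L_i(x_k)+\alpha^2d_k^2$. Substituting and dividing by $1-\alpha/2$, we get
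$$L_i(x_k)\le(1-\alpha/2)L_i(x_{k-1})+2\alpha\tau+2\alpha^2d_k^2.$$
Since $L_i(0)\le1/2$, the output has loss at most $\tau/2+4\tau+2\tau\le\epsilon$ on every task.

**Step 7: the number of queries.** Let $Q=\min\{m^{3/8}\tau^{-1/2},\tau^{-1}\}$. A large stage costs $O(1/\tau)$ queries, and it occurs only when $Q=1/\tau$.

Consider a probing stage, where $\mu\le1$. The objective $G$ of step $s$ has smoothness $\beta_s=\mu+\sum_iw_{s,i}$. Let $\hat x$ be its minimizer. By (F3), $O(\sqrt{\beta_s/\mu}\,\ln(m/\tau))$ queries give
$$\|x_s-\hat x\|\le\frac{\xi\mu}{2\beta_s}\|z_{s-1}-\hat x\|.$$
Then $\mu\|x_s-z_s\|=\|\nabla G(x_s)\|\le\xi\mu\|x_s-z_{s-1}\|$, as (2) requires. Since $\sum_s\beta_s\le4t$, these steps cost
$$O\big(t\mu^{-1/2}\ln(m/\tau)\big)=O\big(a^{3/8}\tau^{-1/2}\ln^2(m/\tau)\big)=O\big(Q\ln^2(m/\tau)\big)$$
queries in total. This bound also covers the $O(\delta^{-1/2})$ queries for $z_0$ and the $O(t\ln(m/\tau))$ queries for the responses.

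There are $O(\ln m)$ stages, and hence $O(\ln m)$ distinct reference points. The final stage therefore costs $O(\tau^{-1/2}\ln m\,\ln^2(1/\tau))$. The total is $O(Q\ln^3(m/\tau))$. $\square$

### Proof for Theorem 3

**Proof.** The notation in this proof is independent of Section 3.2. We count the origin and the output as queries, which gives $K=N+2$ queries. Assume first that $m=4^J$ and $m^{3/4}\le K$. We construct 4-smooth losses with a common zero of norm at most $R$, and rescale at the end.

**Step 1: the construction.** For the *layers* $l=0,\dots,J$, set
$$k_l=2^l\sqrt m,\qquad n_l=\Big\lceil\frac{48Jk_lK}m\Big\rceil\le\frac{49Jk_lK}m,\qquad\gamma_l=\sqrt{k_l/n_l}.$$
Let $\tau=m^{3/4}$ and $R=1200J^2K$.

Task $i$ has a *chain* in each layer $l$, made of *links* $\kappa=(l,i,s)$ with $1\le s\le n_l$. Assign orthonormal vectors $u_\kappa\in\mathbb R^D$ to the links, and let $\mathcal U$ be their span. For $\Theta=(x,y)\in\mathbb R^m\times\mathbb R^D$, define
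$$z_\kappa=\gamma_l\langle u_\kappa,y\rangle,\qquad v_{l,i}=x_i-\min_s\big(z_{l,i,s}+s/n_l\big).$$
Let $F_0$ be the maximum of the following terms:

- the *walls* $x_i-3$, for all $i$;
- the *single terms* $v_{0,i}$, for all $i$;
- the *group terms* $8l+\frac1{|S|}\big(\sum_{i\in S}v_{l,i}-8k_l\big)$, for all $l\ge1$ and all sets $S$ of at least $k_l/(2J)$ tasks.

Expanding the minima writes $F_0$ as a maximum of finitely many affine *pieces*. For $I\in\{1,\dots,m\}$, obtain $F_I$ from $F_0$ by lowering the wall of task $I$ to $x_I-3-\tau$.

Let $\mathcal C=\{\Theta:\|y\|\le R,\ z_\kappa\ge-1\text{ for all }\kappa\}$. For $I=0,\dots,m$, define the Moreau envelope
$$f_I(\Theta)=\min_{\Theta'\in\mathcal C}\ F_I(\Theta')+\tfrac12\|\Theta'-\Theta\|^2.\tag{11}$$
It is convex and 1-smooth, with gradient $\Theta-\bar\Theta$, where $\bar\Theta=(\bar x,\bar y)$ is the minimizer in (11).

Let $\phi(r)$ equal $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-1/2$ for $r\ge1$. The losses of instance $I$ are
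$$L_i^I=\phi(\ell_i^I),\qquad\ell_i^I=f_I-x_i+3+\tau\mathbf 1\{i=I\}.$$

**Step 2: the instances are valid.** Each loss is convex and nonnegative. The wall of task $i$ gives $\ell_i^I\ge-1/2$. By (F1), $\|\nabla\ell_i^I\|^2\le3$ wherever $\ell_i^I\le1$. Elsewhere $\phi'(\ell_i^I)$ is locally constant. The product rule, applied along lines, shows that $\phi'(\ell_i^I)\nabla\ell_i^I$ is 4-Lipschitz.

Define $\Theta^*$ by $x_i^*=\tau\mathbf 1\{i=I\}$ and by the vector $y^*\in\mathcal U$ with
$$z_{0,i,s}=3+\tau\mathbf 1\{i=I\},\qquad z_{l,i,s}=2J\tau/k_l+11J\quad(l\ge1).$$
Every term of $F_I$ is at most $-3$ at $\Theta^*$. A chain of layer $l$ with constant coordinate $z$ contributes $z^2n_l^2/k_l$ to $\|y^*\|^2$. Therefore
$$\begin{aligned}\|y^*\|^2&\le(49JK)^2\Big[\frac{k_0}{m^2}(9m+16\tau^2)+\sum_{l=1}^J\frac{k_l}mJ^2\Big(\frac{8\tau^2}{k_l^2}+242\Big)\Big]\\&\le(49JK)^2(25+492J^2).\end{aligned}$$
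As $\tau\le K$, we get $\|\Theta^*\|\le R$ and $\Theta^*\in\mathcal C$. Hence $f_I(\Theta^*)\le-3$, and all losses vanish at $\Theta^*$.

**Step 3: hidden links stay nearly orthogonal to the queries.** Choose the orthonormal system uniformly at random, and run the method on instance $0$. The *label* of a query lists the pieces and the constraints $z_\kappa\ge-1$ that are active at $\bar\Theta$. A link is *revealed* once it has appeared in a label, and is *hidden* until then.

Removing inactive pieces and constraints from (11) changes neither its minimizer nor its value. So an answer is determined by the query, the labels so far, and the vectors of the revealed links.

Fix the method's random seed and any sequence of fewer than $K$ labels. Simulate the method using the reduced problems that these labels specify. Its next query $(x,y)$ depends only on the vectors occurring in the labels. Given those vectors, the others form a uniform orthonormal system in their orthogonal complement.

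Let $y'$ be the component of $y$ in that complement, let $M$ be the total number of links, and let $Z=\sum_{\kappa\text{ hidden}}\langle u_\kappa,y\rangle^2$. Under this conditioning,
$$\mathbb EZ\le\frac{M\|y'\|^2}{D-M},\qquad\|y'\|^2=Z+\operatorname{dist}(y,\mathcal U)^2.$$
For any $\alpha>0$, Markov's inequality bounds the probability of $Z>\alpha^2\operatorname{dist}(y,\mathcal U)^2$ by $(1+\alpha^{-2})M/(D-M)$.

Take $\alpha=\min_l1/(4n_l\gamma_lR)$. The number of label sequences is finite and independent of $D$, so we can take a union bound over them. For large $D$, with probability at least $9/10$, every query of the actual run satisfies
$$|\langle u_\kappa,y\rangle|\le\alpha\operatorname{dist}(y,\mathcal U)\quad\text{for all links }\kappa\text{ hidden before that query}.\tag{12}$$
We assume (12) in Steps 4–6.

**Step 4: hidden coordinates at the minimizer.** Fix a query. From now on, $z_\kappa$ and $v_{l,i}$ are evaluated at $\bar\Theta$. The constraints are strictly feasible, so the optimality conditions of (11) give
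$$(1+\nu)\bar y=y+\sum_\kappa\gamma_l(\pi_\kappa+\nu_\kappa)u_\kappa.\tag{13}$$
Here $\nu,\nu_\kappa\ge0$, and $\nu_\kappa=0$ unless $z_\kappa=-1$. The number $\pi_\kappa\ge0$ is the coefficient of $-z_\kappa$ in a convex combination of active pieces. Thus $\sum_\kappa\pi_\kappa\le1$, and $\pi_\kappa\le2J/k_l$ in every layer $l\ge1$.

By (13), $\operatorname{dist}(y,\mathcal U)\le(1+\nu)R$. For a link hidden before the query, (12) and (13) give $z_\kappa\ge-1/(4n_l)$. Its constraint is therefore inactive, and
$$-\frac1{4n_l}\le z_\kappa\le\frac1{4n_l}+\frac{k_l}{n_l}\pi_\kappa.\tag{14}$$

Call a task *live* if each of its chains has a hidden link. Since $n_l\ge48J$, (14) shows that a task live before the query satisfies
$$v_{l,i}\ge\bar x_i-2\qquad(l\ge1).\tag{15}$$

**Step 5: each layer shields the one below it.** Let $\lambda=F_0(\bar\Theta)$ and $d_{l,i}=v_{l,i}+8l-\lambda$. The constraints give $v_{l,i}\le\bar x_i+1$, and the walls give $\lambda\ge\bar x_i-3$. Hence $d_{l,i}\le12J$. We claim that
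$$\sum_i(d_{l,i})_+\le8k_l\qquad(l\ge1).\tag{16}$$
Let $S=\{i:d_{l,i}>0\}$. If $|S|\ge k_l/(2J)$, then (16) says that the group term of $S$ is at most $\lambda$, which is true. Otherwise the sum is at most $12J|S|\le6k_l$.

Say that task $i$ *participates* in layer $l$ if a link of its chain in that layer occurs in an active piece. In that case $d_{l,i}\ge0$. For $l=0$ this is immediate. For $l\ge1$, an active group $S$ has $\sum_{i\in S}d_{l,i}=8k_l$, so by (16) none of its summands is negative. A participant therefore satisfies $\lambda\le\bar x_i+1+8l$.

If a participant was live before the query and $l<J$, then (15) gives $d_{l+1,i}\ge5$. By (16) for layer $l+1$, there are at most $8k_{l+1}/5\le4k_l$ such participants. The bound $4k_l$ also holds for $l=J$, since $k_J=m$.

**Step 6: most tasks survive.** A newly revealed link occurs in an active piece, so it attains the minimum in its chain. Suppose that $\kappa=(l,i,s)$ and $\kappa'=(l,i,s')$ are both newly revealed, with $s<s'$. By (14),
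$$z_\kappa=z_{\kappa'}+\frac{s'-s}{n_l}\ge\frac3{4n_l},\qquad\text{and so}\qquad\pi_\kappa\ge\frac1{2k_l}.$$
Thus, apart from the last new link of each chain, layer $l$ has at most $2k_l$ new links. Together with Step 5, this shows that a query reveals at most $6k_l$ links of layer $l$ belonging to tasks that were live before it.

A task stops being live only when a whole chain has been revealed. Over $K$ queries, the number of such tasks is at most
$$\sum_{l=0}^J\frac{6k_lK}{n_l}\le\frac{(J+1)m}{8J}\le\frac m4.$$

**Step 7: a surviving task can be the hard one.** Draw $I$ uniformly from $\{1,\dots,m\}$, independently of the run. With probability at least $\frac9{10}\cdot\frac34>\frac23$, (12) holds and $I$ is live after the last query.

On this event, the layer-0 chain of $I$ has a link that is never revealed. That link has $\pi_\kappa=0$ at every query, so (14) gives $\lambda\ge v_{0,I}\ge\bar x_I-5/4$. The wall of $I$ is therefore inactive, and $F_I=F_0$ near $\bar\Theta$. By convexity, $f_I$ and $f_0$ have the same value and gradient at the query. Moreover,
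$$f_0(\Theta)\ge\bar x_I-\tfrac54+\tfrac12(x_I-\bar x_I)^2\ge x_I-\tfrac74,$$
so $\ell_I^0(\Theta)\ge1$ lies in the affine range of $\phi$.

Consequently, at every query and for every $i$,
$$\nabla L_i^I=\nabla L_i^0,\qquad L_i^I=L_i^0+\tau\mathbf 1\{i=I\}.$$
The origin is one of the queries, so a level-blind method receives identical answers on instances $0$ and $I$. It returns the same output, and $L_I^I(\hat\Theta)\ge\tau$. By averaging, some fixed orthonormal system and some fixed $I$ give $L_I^I(\hat\Theta)\ge\tau$ with probability at least $2/3$ over the seed.

**Step 8: rescaling.** The losses $L_i^I(R\Theta)/(4R^2)$ form an instance in the sense of Section 2. For them the lower bound becomes
$$\frac\tau{4R^2}=\frac{m^{3/4}}{4\cdot1200^2J^4K^2}.$$
For general $m$, use the largest power $m'=4^J$ not exceeding $\min\{m,K^{4/3}\}$, and let the other $m-m'$ losses be zero. Then $1\le J\le\ln m$, $(m')^{3/4}\ge\frac13\min\{m^{3/4},K\}$ and $K\le3N$. The theorem follows. $\square$
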